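# The Effective Number of Trees in a Random Composite Forest

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors and with no margin assumption, how much the test error of a random subspace forest can exceed its training error. Suppose that $B$ trees of depth $M$ are grown and that each node examines a random fraction $\eta$ of the features. We prove that the vote generalizes like a single tree that is $B^*$ times larger, where
$$B^*=\min_{j\ge 0}\Big\{\tbinom jM+B\,\Pr[\mathrm{Bin}(j,\eta)<M]^2\Big\}.$$
The guarantee holds for arbitrary splitting criteria and leaf classifiers. Ordinary forests with information-gain splits and majority leaves attain it. Thus, in the worst case, each of the first $\eta^{-M}$ trees is paid for in full, and the cost eventually grows like $\log^M B$. We also show that honest forests that average class frequencies escape any dependence on $B$. With $l$ leaves per tree and $m$ examples, their worst-case gap is of order exactly $\min\{1,(l^2/m)^{1/3}\}$.

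## Introduction

Random Forests (Breiman 2001) classify by a vote among randomized decision trees. One source of their randomness is randomized node optimization (RNO), in which each node chooses its question from a random subset of the features (Amit and Geman 1997; Ho 1998). DeSalvo and Mohri (2016) combined RNO with trained classifiers at the leaves to obtain *random composite forests*. They pointed out the scarcity of finite-sample guarantees for forests and proved one for each individual tree. Their algorithm returns the vote, however, and their bounds do not relate the training error of the vote to its test error.

The standard arguments leave this question open. Counting parameters multiplies the bound for one tree by $\sqrt B$. Margin bounds avoid that factor but replace the training error by a margin loss (Schapire et al. 1998). PAC-Bayesian analyses work with the out-of-bag errors of trees or of pairs of trees (Masegosa et al. 2020). Breiman's argument that forests do not overfit shows that the test error converges as $B\to\infty$, but does not compare the limit with the training error.

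We answer the question with three theorems.

1. For every random composite forest, the factor $\sqrt B$ can be replaced by $\sqrt{B^*}$, where the *effective number of trees* $B^*$ depends only on $B$, $M$ and $\eta$ (Theorem 1).
2. This is optimal up to logarithmic factors, even for the usual greedy algorithm with constant leaves (Theorem 2). Stronger feature subsampling therefore *increases* the worst-case gap. A forest of greedy stumps can have a constant gap although each stump has gap $\widetilde O(m^{-1/2})$.
3. If the partitions are independent of the sample and the leaves report class frequencies, the gap is $O((l^2/m)^{1/3})$ for any number of trees and features. This rate is optimal (Theorem 3).

The closest earlier result to Theorem 1 is that of Koltchinskii and Panchenko (2005). They improve margin bounds for convex combinations by treating the largest weights separately from the rest, and we borrow this device. We show that RNO fixes such weights in advance, and that the randomness of a finite vote can take the place of the margin. The law of the best feature in a random subset also appears in the study of randomized forward selection (Chen et al. 2025). Other finite-sample work concerns the concentration of leaf averages (Wager and Walther 2015) or stability under removal of a feature (Ma and Sun 2026). Theorem 3 uses anti-concentration to control the sign of a score, an idea that goes back to Devroye and Wagner (1979). We know of no earlier counterpart of Theorem 2, or of the rate in Theorem 3.

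The Preliminaries fix notation. The Random Composite Forests section defines the model and $B^*$. The Learning Guarantees section proves the three theorems. The Algorithm section shows how to grow a forest with a number of trained leaves that is polylogarithmic in $B$.

## Preliminaries

Inputs are real vectors indexed by a finite set $F$ of features. Labels lie in $\mathcal Y=\{1,\dots,c\}$, written $\{\pm1\}$ when $c=2$. The sample $S$ consists of $m$ independent examples from a distribution $\mathcal D$. A scoring function $\mathsf f$ errs on $(x,y)$ unless $\mathsf f(x,y)>\mathsf f(x,y')$ for all $y'\ne y$. Its test and training errors are $R(\mathsf f)$ and $\widehat R_S(\mathsf f)$. The *gap* of an algorithm returning $\mathsf f$ is
$$\Gamma=\mathbb E\big[R(\mathsf f)-\widehat R_S(\mathsf f)\big].$$

We write $\Pi_H(m)$ for the growth function of a family $H$, and $\mathfrak R_m$ for Rademacher complexity. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$. Logarithms are natural.

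We use three known facts. For the first two, see Mohri, Rostamizadeh, and Talwalkar (2012) and Boucheron, Lugosi, and Massart (2013). The third is due to Maurer (2016).

- **(F1)** For a family $\mathcal G$ of $[0,1]$-valued functions, $\sup_{g\in\mathcal G}(\mathbb E_{\mathcal D}\,g-\mathbb E_S\,g)$ has mean at most $2\mathfrak R_m(\mathcal G)$. It exceeds its mean by more than $\sqrt{\log(1/\delta)/(2m)}$ with probability at most $\delta$.
- **(F2)** The maximum of $N$ centered sub-Gaussian variables with variance proxy $v$ has mean at most $\sqrt{2v\log N}$.
- **(F3)** Let $\psi_i(s)\in\mathbb R$ and $P_i(s)\in\mathbb R^c$ satisfy $\psi_i(s)-\psi_i(s')\le L\|P_i(s)-P_i(s')\|_2$ for all $s,s'$ in a countable set. Then, for independent uniform signs,
$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s)\le\sqrt2\,L\;\mathbb E\sup_s\sum_{i,y}\sigma_{i,y}P_i(s)_y.$$

## Random Composite Forests

Let $H=H_1\cup\dots\cup H_p$ be a union of families of classifiers with values in $\mathcal Y$. A *composite tree* of depth $M\ge1$ has a threshold question on one feature at each internal node and an element of $H$ at each leaf. Branches that stop early are padded with trivial splits. The family $\mathcal T$ of these trees satisfies
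$$\log\Pi_{\mathcal T}(m)\le 2^M\log\big(|F|(m+1)\Pi_H(m)\big).$$

A *random composite tree* is grown as follows. Each node orders the features and assigns a threshold to each one. It then draws $r=\eta|F|$ candidates uniformly without replacement, independently of all other nodes, and uses the first candidate in its order. The orders, thresholds and leaf classifiers may be any deterministic functions of $S$ and of the path to the node. The *forest* $\mathsf f(x,y)$ is the fraction of $B$ such trees, independent given $S$, that predict $y$ at $x$.

The *standard forest* orders the features by information gain, breaks ties by a fixed order, and puts the majority label at each leaf. The definition also covers SVM leaves. It covers the leaf selection rule of DeSalvo and Mohri when their criterion, which is a sum over leaves, is minimized exactly. As in their algorithm, there is no bagging.

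Call the position $k\in\{0,1,\dots\}$ of the chosen feature in the order its *rank*. Whatever the order, the rank has the same law $(p_k)$, given by
$$\Pr[k\ge j]=\prod_{i<j}\Big(1-\frac r{|F|-i}\Big)_+\le(1-\eta)^j. \tag{1}$$
For $\kappa=(k_1,\dots,k_M)$, put $\pi_\kappa=\prod_ip_{k_i}$ and $|\kappa|=\sum_ik_i$. Let $w_j=\Pr[\mathrm{Bin}(j,\eta)<M]$.

**Lemma 1.** *For every $S$ there are trees $T_\kappa\in\mathcal T$ such that, at every $x$, the prediction of a random composite tree has the law of $T_\kappa(x)$ with $\kappa\sim\pi$. For every $j\ge0$, some set of at most $\binom jM$ sequences $\kappa$ has $\pi$-mass at least $1-w_j$.*

*Proof.* Let $T_\kappa$ use rank $k_i$ at every node of depth $i-1$. The prediction of a random tree at $x$ depends only on the ranks along the path of $x$, and these are independent with law $(p_k)$. This proves the first claim.

There are $\binom jM$ sequences with $|\kappa|+M\le j$. By (1), $|\kappa|+M$ is stochastically dominated by the time of the $M$th success in Bernoulli($\eta$) trials. That time exceeds $j$ with probability $w_j$. □

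We define the *effective number of trees* by
$$B^*=\min_{j\ge0}\Big\{\tbinom jM+Bw_j^2\Big\}.$$
It is at least $1$ and satisfies
$$\tfrac14\min\{B,\eta^{-M}\}\le B^*\le\min\Big\{B,\;1+\Big[\frac e\eta\Big(3+\frac{\log B}M\Big)\Big]^M\Big\}. \tag{2}$$
The left inequality follows from $1-w_j\le\binom jM\eta^M$, by considering whether $w_j\ge1/2$. For the right one, take $j=0$ or $j=\lceil(2M+\log B)/\eta\rceil$, and use $w_j\le2^Me^{-\eta j/2}$. Since also $w_j\ge(1-\eta)^j$, we have $B^*=\Theta(\log^MB)$ as $B\to\infty$ for fixed $M$ and $\eta<1$. For $\eta=1$ we have $B^*=1$.

## Learning Guarantees

In simplified form, the first two theorems say that the largest possible gap of the standard two-class forest is
$$\widetilde\Theta\Big(\min\Big\{1,\sqrt{2^MB^*/m}\Big\}\Big),$$
where the hidden factor is a single power of $\log(mB/\eta)$ on each side. We prove the upper bound, then the lower bound, and then turn to honest forests.

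### Generalization bounds for random composite forests

**Theorem 1.** *For every random composite forest, every $\mathcal D$ and every $\delta>0$, with probability at least $1-\delta$ over $S$,*
$$\mathbb E\big[R(\mathsf f)-\widehat R_S(\mathsf f)\,\big|\,S\big]\le C\,c\,\sqrt{\frac{B^*\log\Pi_{\mathcal T}(m)}m}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$
*Moreover, $\Gamma$ is at most the first term on the right.*

*Proof.* For a distribution $P$ on $\mathcal Y$, let $\varphi_y(P)$ be the probability that $y$ is not the unique most frequent value among $B$ draws from $P$. We first show that $\varphi_y$ is $Cc\sqrt B$-Lipschitz in the Euclidean norm. This is clear for $B=1$, so assume $B\ge2$.

Let $(N_a)$ be the counts of $B-1$ draws, and let $g_a$ be the expected change in the loss when a vote for $a$ is added. The derivative of $\varphi_y$ in a direction $v$ with $\sum_av_a=0$ is $B\sum_av_ag_a$. It therefore suffices to prove $|g_a|\lesssim\sqrt{c/B}$.

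For $a\ne y$, a change requires $N_y=N_a+1$ and $N_y\ge(B-1)/c$. Given $N_y+N_a=2i+1$, the probability that $N_y=i+1$ is at most $\binom{2i+1}i4^{-i}\le2/\sqrt{i+1}$.

For $a=y$, a change requires $N_y=\max_{a'\ne y}N_{a'}$. Generate the votes other than $y$ as the first $B-1-N_y$ terms of an independent sequence. Given that sequence, at most one value $i$ of $N_y$ gives equality, and $(B-1)/c\le i\le(B-1)/2$. By Stirling's formula, any binomial with $B-1$ trials takes this value with probability at most $1/\sqrt i$. The Lipschitz bound follows.

Let $e_y$ denote the point mass at $y$. By Lemma 1, the loss of the forest, averaged over its random draws, belongs to the family
$$\mathcal G=\Big\{(x,y)\mapsto\varphi_y\Big(\sum_\kappa\pi_\kappa e_{T_\kappa(x)}\Big):\ T_\kappa\in\mathcal T\Big\},$$
which does not depend on $S$.

Fix a sample and an integer $j$. Write $\Pi=\Pi_{\mathcal T}(m)$ and $N=\binom jM$. Divide $\mathcal G$ into at most $\Pi^N$ parts, according to the values on the sample of the trees indexed by the set in Lemma 1. Within a part only the other trees vary, and their total weight is at most $w_j$. By (F3) and (F2), for each part,
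$$\mathbb E\sup_g\sum_i\sigma_ig(x_i,y_i)\lesssim c\sqrt B\,w_j\,\mathbb E\sup_{T\in\mathcal T}\sum_i\sigma_{i,T(x_i)}\lesssim c\sqrt B\,w_j\sqrt{m\log\Pi}.$$
By bounded differences, each of these suprema is sub-Gaussian about its mean with variance proxy $m$. Applying (F2) over the parts gives
$$\mathfrak R_m(\mathcal G)\lesssim\big(\sqrt N+c\sqrt B\,w_j\big)\sqrt{\log\Pi/m}.$$
Minimizing over $j$ and using (F1) completes the proof. □

### Lower bounds for Random Forests

The proof above allows the trees $T_\kappa$ to be chosen jointly by an adversary. Greedy trees are not coordinated, so one might expect them to do much better. In the worst case they do not.

**Theorem 2.** *Let $B$ be odd, $M\ge1$ and $\eta=1/K$ for an integer $K\ge8$. Put $\Lambda=\log(mBK)$ and assume $m\ge C2^M\Lambda^{14}$. There are a feature set with $\log|F|\lesssim\Lambda^2$ and a distribution on $\{\pm1\}^F\times\{\pm1\}$ for which the standard forest satisfies*
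$$\Gamma\gtrsim\min\Big\{1,\ \frac1\Lambda\sqrt{\frac{2^MB^*}m}\Big\}.$$

For the same forest, Theorem 1 gives $\Gamma\lesssim\Lambda\sqrt{2^MB^*/m}$.

In the construction, one tenth of the examples are *hard*. On these, the votes of most paths cancel, and the votes of the remaining paths are independent coins. Greedy selection slightly favors the coins that agree with the training labels. The majority vote then amplifies this advantage by a factor $\sqrt B$.

*Proof.* Note that $M\le2\Lambda$. Let $\epsilon\le1/512$ be a small universal constant, fixed in Step 6. The constants in Steps 1–3 may depend on $\epsilon$. Those in (5)–(9) do not.

**Step 1: parameters.** Put $g=\lfloor K/4\rfloor$, so that $g\ge2$ and $1/8\le\eta g\le1/4$. Define
$$n_s=g\tbinom{s+M-1}{M-1},\qquad\bar\pi_s=\eta^M(1-\eta)^s,\qquad W_s=n_s\bar\pi_s,\qquad Q_s=BW_s^2.$$
Let $s$ be the least integer $s\ge s_0=M(K-1)$ such that
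$$Q_s\le\epsilon\min\{n_s/\Lambda,\ m2^{-M}\}. \tag{3}$$
We claim that
$$s\lesssim MK\Lambda,\qquad Q_s\gtrsim\min\{B^*/\Lambda^2,\ m2^{-M}\}. \tag{4}$$

The number $W_i/g$ is the probability of exactly $i$ failures before the $M$th success in Bernoulli($\eta$) trials. For $i\ge s_0$,
$$1-\eta\le\frac{W_{i+1}}{W_i}=(1-\eta)\frac{i+M}{i+1}\le1-\frac1{MK}.$$
Since $Q_i\le\epsilon/\Lambda$ suffices for (3), this gives the first part of (4). It also gives $w_{s+M-1}\le8MW_s$. Taking $j=s+M-1$ in the definition of $B^*$, we obtain
$$B^*\le\frac s{Mg}\,n_s+64M^2Q_s\lesssim\Lambda n_s+\Lambda^2Q_s.$$

If $s>s_0$, then (3) fails at $s-1$. As $Q_s\ge Q_{s-1}/2$ and $n_{s-1}\ge n_s/2$, we get $Q_s\ge\frac\epsilon4\min\{n_s/\Lambda,m2^{-M}\}$, and (4) follows. If $s=s_0$, then $W_s=\eta g\Pr[\mathrm{Bin}(MK,\eta)=M]\gtrsim M^{-1/2}$. Hence $Q_s\gtrsim B/M$, and (4) follows again. We now drop the subscript $s$.

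Choose a multiple $D$ of $g$ such that
$$s+g\le D\lesssim MK\Lambda,\qquad(1-\eta)^D\le(m^2B2^M)^{-1}.$$
Put $q=\lceil g/M\rceil$, $J=\lceil D/q\rceil\lesssim M^2\Lambda$, $\theta=1/(400M)$ and $|F|=KMD^{M+2}$. For $k\le D$,
$$\eta\le\frac r{|F|-k}\le\eta\Big(1+\frac{2D}{|F|}\Big)\le\frac43\eta.$$
By (1), for $M$ ranks below $D$ the product $\prod_ip_{k_i}$ is within a factor $2$ of $\eta^M(1-\eta)^{\sum k_i}$.

**Step 2: the distribution.** Consider words over the letters $\{0,\dots,D-1\}$. Words of length $1,\dots,M-1$ are *upper*, and words of length $M$ are *final*. The *group* of a word with last letter $k$ is $\lfloor k/q\rfloor$ if it is upper and $\lfloor k/g\rfloor$ if it is final.

For a word $\kappa$ of length $M-1$ with $|\kappa|\le s$, call its group $t_\kappa=\lfloor(s-|\kappa|)/g\rfloor$, and the $g$ words $\kappa k$ in that group, *active*. There are exactly $n$ active words.

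Let $a_t$ be the probability that the rank lies in $[tg,(t+1)g)$, and $\tau_t$ the probability that it is at least $tg$. Then $a_t\le\tau_t/3$ for $t<D/g$. For each $\kappa$ of length $M-1$ there are signs $\sigma_{\kappa,t}$ for its inactive groups such that
$$\Big|\sum_{t\text{ inactive}}\sigma_{\kappa,t}\,a_t\Big|\le(1-\eta)^D.$$
To see this, choose each sign in turn to oppose the current sum. Let $\tau_t'=\tau_t-a_{t_\kappa}$ if there is an active group $t_\kappa\ge t$, and $\tau_t'=\tau_t$ otherwise. For inactive $t$ we have $\tau'_{t+1}=\tau'_t-a_t\ge\tau_t/3\ge a_t$. By induction, the sum before step $t$ has absolute value at most $\tau_t'$. Finally, $\tau'_{D/g}\le(1-\eta)^D$.

An example is generated as follows, with fresh independent randomness at each stage.

- Draw uniform signs $y$ and $\zeta$. Declare the example *hard* with probability $1/10$ and *easy* otherwise.
- For each upper word $u$ of length $i$ and group $t$, draw a sign $o_u$ with mean $y\theta\big(1+\frac{iJ-t}{MJ}\big)$.
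- If the example is easy, draw signs $\xi_t$ with means $\frac12-\frac t{10J}$. Set $o_u=y\xi_t$ for every final word $u$ in group $t$.
- If the example is hard, draw a uniform sign $o_u$ for each active word. Set $o_{\kappa k}=\sigma_{\kappa,t}\zeta$ for each inactive final word $\kappa k$ in group $t$.

The feature $x_u$ is the product of the signs $o_{u'}$ over the nonempty prefixes $u'$ of $u$, including $u$ itself. The remaining features are independent uniform signs. For a final word in group $t$, we have $\mathbb E[yo_u\mid y]=0.9(\frac12-\frac t{10J})\in[0.36,0.45]$.

**Step 3: the greedy order.** A *regular cell* of a word $\kappa$ of length less than $M$ is obtained by fixing the features of all its nonempty prefixes. The *designated* features of the cell are $x_{\kappa k}$ for $0\le k<D$. A regular cell has probability at least $2^{-M}$, and the mean $b$ of $y$ in it satisfies $|b|\le0.01$.

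Within the cell, $x_u$ is, up to a fixed sign, the product of those of its factors that are not fixed. These factors are independent given $y$. A nonconstant feature is therefore either independent of $y$, in which case we set $\alpha=0$, or has conditional mean $\pm\alpha y$ for some $\alpha\le0.45$.

With two or more free factors, $\alpha\le0.9\theta$. With one free factor, the feature is designated or belongs to an earlier level. Hence the designated features have the largest values of $\alpha$. These values exceed $\theta$ and decrease from group to group. Successive groups are separated from each other, and from all other features, by at least $\theta/(10MJ)$.

The population information gain is $h(b\alpha)-h(\alpha)$, where $h(\alpha)$ is the entropy of a sign with mean $\alpha$. Its derivative is $\operatorname{artanh}\alpha-b\operatorname{artanh}(b\alpha)\ge\alpha/2$. The corresponding gains are thus separated by $\gtrsim\theta^2/(MJ)\gtrsim\Lambda^{-6}$. The four joint probabilities of a nonconstant feature and the label exceed $0.1$, so the gain is Lipschitz near them.

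There are $\exp(O(\Lambda^2))$ pairs of a regular cell and a feature. By Chernoff bounds and the assumption on $m$, the following statements hold simultaneously with probability at least $1-m^{-2}$.

(a) In every regular cell, the empirical order begins with the designated features, group by group.

(b) Consider any regular cell of depth $M-1$, designated word $u$ and sign $\sigma$. Among the easy sample points of the cell with $o_u=\sigma$, those labeled $\sigma$ outnumber the others by more than the total number of hard sample points in the cell.

(c) Every regular cell of depth $M-1$ contains at least $m2^{-M}/100$ hard sample points of each label.

For (b), the two population proportions being compared are at least $0.9\cdot0.39/2$ and exactly $0.1$.

**Step 4: an ideal forest.** Using the same candidate sets, define an *ideal tree* for every sample. At each regular cell it places the designated features first, ordered by group and then by empirical gain. If no designated feature is a candidate, it predicts $\zeta$. If it selects a final word $u$, it predicts $o_u$.

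By (a), (b) and the choice of $D$, the ideal and actual forests coincide except with probability $2m^{-2}$.

On an easy example, an ideal tree predicts $y\xi_t$ or $\zeta$ with probabilities that do not depend on the sample. Easy examples therefore contribute nothing to the ideal gap.

On a hard example, the mean vote of an ideal tree given the sample is
$$G(x)=G_1(x)+f_0(x)\zeta,\qquad G_1(x)=\sum_{u\text{ active}}\lambda_u(x)\,o_u.$$
Here $\lambda_u(x)$ is the probability that the path of $x$ selects $u$. Also $|f_0|\le(M+1)(1-\eta)^D\le\beta$, where $\beta=1/(4\sqrt B)$.

The rank of a feature can vary only within its group, and $(M-1)(q-1)\le g$. The ranks leading to an active word therefore sum to within $2g$ of $s$. Since $(1-\eta)^{2g}\ge1/2$,
$$\bar\pi/4\le\lambda_u(x)\le4\bar\pi. \tag{5}$$

Let $\Phi(t)$ be the expected sign of a sum of $B$ independent signs with mean $t$. By symmetry, the test error on hard examples is $1/2$. The ideal gap is thus
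$$\frac1{2m}\,\mathbb E\sum_{i\text{ hard}}\Phi\big(y_iG(x_i)\big). \tag{6}$$

Now condition on the whole sample except the active signs and the signs $\zeta$ of the hard points. This determines the orders at depths below $M-1$, and whether (b) and (c) hold. Assume that they do. The expectations in (7)–(9) are conditional.

**Step 5: the advantage of one tree.** Maximizing information gain is the same as minimizing the sum, over the two children, of the cost
$$(a+a')\log(a+a')-a\log a-a'\log a',$$
where $a,a'$ are the label counts. Increasing $a$ by one adds $\int_0^1\log\frac{a+a'+t}{a+t}\,dt$ to the cost. This is less than $\log2$ if $a\ge a'$, and more than $\log2$ if $a+1\le a'$.

By (b), a hard point $i$ therefore adds less than $\log2$ to the cost of a designated final word with $o_u=y_i$. It adds more than $\log2$ if $o_u=-y_i$. This holds whatever the signs of the other hard points.

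Fix the candidate sets and let $T$ be the ideal tree. Let $T^{(i)}$ be the tree obtained when point $i$ is omitted from the gains at depth $M-1$. If the winner without point $i$ is correct on that point, it still beats every incorrect candidate once the point is added. Hence
$$y_iT(x_i)\ge y_iT^{(i)}(x_i). \tag{7}$$
The choices of $T^{(i)}$ are independent of the unrevealed signs of point $i$, so the right side has mean zero. Likewise, the mean vote $G^{(i)}(x_i)$ of $T^{(i)}$ has a symmetric distribution.

We need a quantitative gain only at *contested* nodes. These are the nodes of depth $M-1$ where the first group containing a candidate is active and contains exactly two candidates $u,u'$.

At such a node, let $X_+$ and $X_-$ be the sums of $y_i(o_u-o_{u'})$ over the hard points of each label. They are independent and symmetric. The two candidates agree on easy points, and the cost strictly decreases when a hard point moves to its correct side. So $u$ wins if $X_+$ and $X_-$ are nonnegative and not both zero. Symmetrically, $u'$ wins if they are nonpositive and not both zero.

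Let $\omega=1$ if $u$ wins and $\omega=-1$ otherwise. Given $|X_+|$ and $|X_-|$, the mean of $\omega(X_++X_-)$ is at least
$$\tfrac12\big(|X_+|+|X_-|\big)-\tfrac12\big||X_+|-|X_-|\big|=\min\{|X_+|,|X_-|\}.$$
The sum of $y_iT(x_i)$ over the hard points of the node has mean $\frac12\mathbb E[\omega(X_++X_-)]$. By (c) and the Paley–Zygmund inequality, this is $\gtrsim\sqrt{m2^{-M}}$. By (7), all other hard points contribute a nonnegative mean.

By (5), each of the $2^{M-1}$ positions at depth $M-1$ selects an active word with probability at least $W/4$. Given that a node has no candidate before its active group, it is contested with probability at least $\binom g2\cdot\frac{\eta^2}2\cdot\frac23\gtrsim1$. Averaging over the candidate sets yields
$$\mathbb E\sum_{i\text{ hard}}y_iG(x_i)\gtrsim W\sqrt{m2^M}. \tag{8}$$

**Step 6: amplification.** We have $\Phi'(t)=\Phi'(0)(1-t^2)^{(B-1)/2}$ with $\Phi'(0)\gtrsim\sqrt B$. Thus $\Phi'\ge0$ everywhere, and $\Phi'\ge c_1\sqrt B$ on $[-2\beta,2\beta]$ for a universal $c_1>0$. For $t\ge t'$,
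$$\Phi(t)-\Phi(t')\ge c_1\sqrt B\,\big[t-t'-(|t|-2\beta)_+-(|t'|-2\beta)_+\big].$$
By (7), we may apply this with $t=y_iG(x_i)$ and $t'=y_iG^{(i)}(x_i)$. Both $t'$ and $\Phi(t')$ have mean zero. It remains to bound the two positive parts, using $(|G|-2\beta)_+\le(|G_1|-\beta)_+$.

The function $G_1$ is specified by one coefficient for each active word and each regular cell of its parent word. The vector of coefficients lies in $[0,4\bar\pi]^{n2^{M-1}}$.

For a fixed such vector, the variables $G_1(x_i)$ are independent and sub-Gaussian with variance proxy $V=16W^2/n$. By (3), $\beta^2/(2V)=n/(512Q)\ge\log m$. Therefore
$$\mathbb E\exp\Big(\frac\beta V\big(|G_1(x_i)|-\beta\big)_+\Big)\le1+2e^{-\beta^2/(2V)}\le1+\frac2m.$$
The sum $\sum_i(|G_1(x_i)|-\beta)_+$ is convex in the coefficients, so it is largest at one of the $2^{n2^{M-1}}$ vertices of the cube. Jensen's inequality gives, for the actual coefficients,
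$$\mathbb E\sum_{i\text{ hard}}\big(|G_1(x_i)|-\beta\big)_+\le\frac V\beta\big(n2^{M-1}\log2+2\big)\lesssim2^M\sqrt B\,W^2.$$
The coefficients of $G^{(i)}$ are independent of the unrevealed signs of point $i$. The corresponding sum for $t'$ is therefore at most $2V/\beta$.

Combining these bounds with (8), we obtain, for a universal $c_2>0$,
$$\mathbb E\sum_{i\text{ hard}}\Phi\big(y_iG(x_i)\big)\ge\sqrt{Qm2^M}\,\Big(c_2-C\sqrt{2^MQ/m}\Big). \tag{9}$$
By (3), the last factor is at least $c_2/2$ once $\epsilon$ is small enough. Removing the conditioning and using (6) gives $\Gamma\ge\frac{c_2}8\sqrt{2^MQ/m}-Cm^{-2}$. The theorem follows from (4), since $B^*\ge1$ makes the last term negligible. □

For example, take $M=1$ with $B$ and $K$ of order $m\log^2m$. By (2), a forest of greedy stumps then has a constant gap. On the same distribution, the choice $\eta=1$ has gap $O(\log m/\sqrt m)$.

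### Generalization bounds for honest forests

Let $c=2$, and fix $B$ partitions of the input space, each with at most $l$ cells. They may be drawn at random or grown on a separate sample. Let $C_b(x)$ be the cell of $x$ in partition $b$. For a cell $U$, let $\widehat p_U(y)$ be the frequency of label $y$ among the points of $S$ in $U$, or $1/2$ if there are none. The *honest averaging forest* is
$$\mathsf f_S(x,y)=\frac1B\sum_{b=1}^B\widehat p_{C_b(x)}(y).$$
Averages of stumps already shatter arbitrarily large sets. Uniform convergence over all averages of trees therefore cannot give the next bound.

**Theorem 3.** *For every $B$, every choice of partitions and every $\mathcal D$, the honest averaging forest satisfies*
$$\Gamma\lesssim(l^2/m)^{1/3}.$$
*For all $l\ge3$ and $m\ge C$, some such forest and distribution have $\Gamma\gtrsim\min\{1,(l^2/m)^{1/3}\}$.*

The proof compares the effect of a training point on its own score with the effect of a change to the sample that is too small to detect.

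*Proof.* Let $S'$ be $S$ without its last point. For $z=(x,y)$, put
$$\gamma(z)=\Pr[\mathsf f_{S'+z}(z)>1/2]-\Pr[\mathsf f_S(z)>1/2].$$
By exchangeability, $\Gamma=\mathbb E\,\gamma(z)$.

**Claim.** *Every set $A$ of examples with a common label $y$ and mass $\varepsilon>0$ contains a point with $\gamma(z)\lesssim t^{4/5}$, where $t=l\varepsilon^{-3/2}m^{-1/2}$.*

Apply the claim to the examples of each label with $\gamma(z)>v$. It shows that their mass is $\lesssim(l^2/m)^{1/3}v^{-5/6}$. Integrating over $v\in(0,1)$ gives the upper bound.

To prove the claim, we may assume that $t$ is smaller than a suitable constant. Note that $\varepsilon m\ge t^{-2}$.

*Choice of $z$.* For a cell $U$, let $P(U)$ be its probability and $a(U)$ its probability conditional on $A$. Put $\vartheta=1/200$, and call $U$ *typical* if
$$a(U)\ge\vartheta P(U)\quad\text{and}\quad a(U)\ge\vartheta/l.$$
In each partition, the other cells have total $a$-mass at most $2\vartheta$.

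Let $\nu$ be the probability of label $-y$. Let $L(x)$ and $\bar\nu(x)$ be the averages over $b$ of $1/P(C_b(x))$ and of $\Pr[\text{label}=-y\mid C_b(x)]$. Then $\mathbb EL\le l$ and $\mathbb E\bar\nu=\nu$. By Markov's inequality, some $z=(x,y)\in A$ has
$$L(x)\le4l/\varepsilon,\qquad\bar\nu(x)\le4\nu/\varepsilon,$$
and lies in a typical cell for at least $11/12$ of the partitions. Fix this $z$.

*The case $\nu\le\varepsilon/32$.* Here $\bar\nu(x)\le1/8$. The mean squared error of $\widehat p_U(y)$ is at most $1/(mP(U))$. The inequalities of Jensen and Markov give
$$\gamma(z)\le\Pr[\mathsf f_S(z)\le1/2]\lesssim L(x)/m\lesssim t.$$

*The case $\nu>\varepsilon/32$.* Let $\Delta$ be the average over $b$ of $1/(1+|S'\cap C_b(x)|)$. Then $\mathsf f_{S'+z}(z)\le\mathsf f_S(z)+\Delta$. Since $\mathbb E(1+\mathrm{Bin}(m-1,P))^{-4}\le24/(mP)^4$, Minkowski's inequality gives
$$\|\Delta\|_4\le3L(x)/m. \tag{10}$$

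Put $\lambda=t^{-1/5}$ and $k=\lceil\lambda l/\varepsilon\rceil$. Obtain $\widetilde S$ from $S$ by repeating the following operation $k$ times: replace a uniformly chosen point labeled $-y$, if there is one, by a fresh draw from $\mathcal D$ conditioned on $A$.

Let $N_A$ and $N_-$ count the points of a sample that lie in $A$ and that have label $-y$. After one operation, the density of the sample with respect to $\mathcal D^m$ is at least
$$\frac{N_A/(\varepsilon m)}{(N_-+1)/(\nu m)}.$$
Under $\mathcal D^m$, the numerator and denominator are each within $O((\varepsilon m)^{-1/2})$ of $1$ in $L^1$. Since $1-\alpha/\alpha'\le|1-\alpha|+|\alpha'-1|$, one operation moves the law by $O((\varepsilon m)^{-1/2})$ in total variation. Markov kernels do not increase this distance, so
$$d_{\mathrm{TV}}(\widetilde S,S)\lesssim k/\sqrt{\varepsilon m}\lesssim t^{4/5}.$$
Consequently,
$$\gamma(z)\le Ct^{4/5}+\Pr\big[\mathsf f_{\widetilde S}(z)\le1/2,\ \ \mathsf f_{\widetilde S}(z)-\mathsf f_S(z)<\Delta\big]. \tag{11}$$

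Since $k\le\nu m/2$, Chebyshev's inequality shows that all $k$ replacements occur except with probability $O(t^2)$. Call a cell $U$ *good* if it is typical, contains at least $ka(U)/2$ of the $k$ fresh draws, and contains at most $2ma(U)/\vartheta$ points of $S$.

By Chernoff bounds, a typical cell fails to be good with probability at most $2e^{-\lambda\vartheta/8}$. Except with probability $24e^{-\lambda\vartheta/8}$, at least $5/6$ of the cells $C_b(x)$ are therefore good.

Suppose that neither exception occurs and that $\mathsf f_{\widetilde S}(z)\le1/2$. At least $1/3$ of the cells $C_b(x)$ then have final $y$-frequency $\widetilde p\le3/4$. Hence at least $1/6$ of all these cells are good and have $\widetilde p\le3/4$.

Neither deleting a point labeled $-y$ nor adding a point labeled $y$ lowers any $y$-frequency. If a cell retains $n_0\ge1$ old points and receives $n_1$ new ones, the additions raise its frequency by $(1-\widetilde p)n_1/n_0$. For the cells just identified, this is at least $\vartheta k/(16m)$. Thus
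$$\mathsf f_{\widetilde S}(z)-\mathsf f_S(z)\ge\frac{\vartheta k}{96m}.$$
By (10) and $L(x)\le4k/\lambda$, the probability that $\Delta$ exceeds this quantity is $O(\lambda^{-4})=O(t^{4/5})$. Together with (11), this proves the claim.

*Lower bound.* By using fewer cells, we may assume $3\le l\le\sqrt m$. Let $\varepsilon=c_0(l^2/m)^{1/3}$ for a small constant $c_0$. Let $n\in[10\varepsilon m,11\varepsilon m]$ be a multiple of $l-2$.

The domain has $n$ equally likely *hard* atoms with total mass $\varepsilon$ and uniformly random labels. It also has two atoms $e_+,e_-$, each of mass $(1-\varepsilon)/2$, with labels $+1$ and $-1$.

Divide the hard atoms into batches of size $l-2$, and form two partitions for each batch. In both, the atoms of the batch are singleton cells. The other hard atoms share a cell with $e_+$ in the first partition and with $e_-$ in the second. The remaining atom is alone. With suitable binary features, each partition is a tree with $l$ leaves.

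Condition on a given training point being hard. With probability at least $0.9$ it is alone in its atom. Its own batch then contributes $(l-2)/n\ge l/(33\varepsilon m)$ to its margin.

For another batch, let $N$ and $Z$ be the number and the label sum of the hard sample points outside that batch. Let $N_\pm$ count the copies of $e_\pm$. The label means of the two cells containing our point add up to
$$\frac{Z+N_+}{N_++N}+\frac{Z-N_-}{N_-+N}=\frac{Z-N}{N_++N}+\frac{Z+N}{N_-+N}.$$
Except with probability $e^{-\Omega(m)}$, we have $N_\pm\ge m/4$ and fewer than $m/4$ hard points. On this event the display has absolute value at most $8|Z|/m+16N|N_+-N_-|/m^2$, a quantity with mean $O(\sqrt{\varepsilon/m})$.

The ratio of $\sqrt{\varepsilon/m}$ to $l/(\varepsilon m)$ is $c_0^{3/2}$. For small $c_0$, Markov's inequality shows that the hard training point is classified correctly with probability at least $0.8$. On the event above, all other training points that are not hard are classified correctly. The test error on hard points is at least $1/2$. Hence $\Gamma\ge0.3\varepsilon-e^{-\Omega(m)}$. □

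Averaging the frequencies is essential. Take $l=3$ and $\varepsilon=1/10$ in the last construction, and let each leaf cast a majority vote. The paired votes of the other batches then cancel exactly, and the gap is constant.

## Algorithm

Trees that draw the same ranks along a path reach the same node. Algorithm 1 uses this fact to process each such node once. Calling it at the root with $b=B$ produces a scoring function with exactly the law of the forest.

**Algorithm 1** GROW(node, $b$)

```
if the node has depth M then
    train its leaf classifier and give it weight b/B
else
    order the features at the node
    draw (b_0, b_1, ...) from Multinomial(b; p_0, p_1, ...)
    for each k with b_k > 0 do
        split on the feature of rank k
        GROW(left child, b_k)
        GROW(right child, b_k)
```

Theorem 1 averages over the random draws. The next result gives a somewhat weaker guarantee for the particular forest that is returned.

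**Proposition 4.** *The number $\mathcal N$ of leaves produced by Algorithm 1 satisfies $\mathbb E\,\mathcal N\le2^M\min_j\{\binom jM+Bw_j\}$, which is $O(\log^MB)$ for fixed $M$ and $\eta$. With probability at least $1-\delta$,*
$$R(\mathsf f)\le\widehat R_S(\mathsf f)+\sqrt{\frac{2\mathcal N\log\big(|F|(m+1)\Pi_H(m)\big)}m}+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*Proof.* A leaf is specified by $M$ answers and a rank sequence $\kappa$. It is produced with probability at most $\min\{1,B\pi_\kappa\}$. Lemma 1 gives the bound on $\mathbb E\,\mathcal N$, and $w_j\le2^Me^{-\eta j/2}$ gives its order.

The multinomial draws are independent of $S$. Given these draws, $\mathsf f$ is determined by $\mathcal N$ leaf classifiers and at most $\mathcal N$ questions. It therefore has at most $(|F|(m+1)\Pi_H(m))^{\mathcal N}$ loss patterns on $m$ points. Now apply (F1) and (F2). □

## Conclusion

Up to logarithmic factors, the worst-case gap of a random subspace forest is that of one tree multiplied by $\sqrt{B^*}$. Additional trees eventually cost very little, but stronger feature subsampling postpones this until about $\eta^{-M}$ trees have been grown. Honest averaging removes the dependence on the number of trees altogether, at the optimal rate $(l^2/m)^{1/3}$.

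These results concern the reliability of the training error and do not say that additional trees raise the test error. Theorem 2 chooses the number of features, so smaller feature sets may admit better bounds. The corresponding rates for bagged forests, and for greedy forests that average class frequencies, are not settled here.
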